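\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf A short proof of the minimax power guarantee\\ for permutation tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Balakrishnan and Wasserman gave moment conditions under which permutation tests based on two-sample and independence $U$-statistics have prescribed power, and deduced that these tests attain minimax separation rates. We give a short, self-contained proof of this guarantee, with explicit constants and for all sample sizes. The main step in the original argument bounds the variance of the permuted statistic by expanding its square over eight indices. We replace that step with one observation. Each summand of either statistic is a multiple of an alternating sum around a four-cycle, and all alternating four-cycles are eigenvectors of the permutation second-moment matrix, with a common eigenvalue.
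\end{abstract}

\section{Introduction}

A permutation test compares a statistic with the values it takes on rearranged data. Its level follows from symmetry. Its power is harder to study, because the critical value depends on the sample. \citet{KBW}, hereafter KBW, bound the power through the first two moments of the statistic and of its permuted version (their Lemma~3.1). Their main result turns this bound into conditions that make no reference to permutations, for two-sample testing (their Theorem~4.1) and for independence testing (their Theorem~5.1). Their optimal $\ell_2$ rates for multinomials and $L_2$ rates for H\"older densities are applications of it. In this paper we reprove the lemma and both theorems in full.

\subsection{Existing proofs and related work}

The difficulty is to show that the permuted statistic has variance of order $n^{-2}$, rather than $n^{-1}$, even under the alternative. We know of three approaches.

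The first is to expand the square. KBW (Appendices F and J) sum over pairs of index quadruples and sort the pairs by their overlap. They show that overlaps of size zero and one contribute nothing, and then bound and count the remaining terms. \citet{DDM} adapt the arguments of KBW to obtain explicit constants and to treat binned permutations. Independently of KBW, \citet{BKS} developed moment bounds for permuted $U$-statistics in independence testing.

The second is to use an exact formula for the permutation variance. Such formulas go back at least to \citet{Mantel}, and \citet{SC} derive them combinatorially for kernel two-sample statistics. The closest work to ours is \citet[Theorem~6.9]{Zhang}, who expresses the variance through the $U$-centering projection and its rank. On that route one constructs the projection and then identifies each statistic with an inner product of $U$-centered arrays (Theorems~2.2 and~3.2 and Proposition~4.2 of that paper).

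The third is to introduce independent randomness by coupling or decoupling, as in Section~6 of KBW and in \citet{ZXDH}. This gives exponential tails, but the power bounds that KBW obtain in this way need further assumptions, such as comparable sample sizes.

\subsection{Overview of our results}

\begin{itemize}
\item \textbf{Permutation variance (Lemma~\ref{lem:cycle}).} We correlate a single summand of the statistic with a single kernel value. Two transpositions determine all such correlations, and the exact variance follows by linearity. No classification of overlaps, $U$-centering or coupling is needed, and both statistics have the required form by definition.

\item \textbf{Two moments method (Lemma~\ref{lem:two}).} KBW, building on \citet{FLR}, control three bad events separately. We use one event and the triangle inequality, which also removes a factor $\sqrt3$.

\item \textbf{Power guarantees (Theorem~\ref{thm:ts} and Theorem~\ref{thm:in}).} We recover the two theorems of KBW, with the constants $8$ and $260$ in place of unspecified ones.
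\end{itemize}

Our contribution is the proof. The identity in Lemma~\ref{lem:cycle} is a form of the exact formulas cited above, and KBW already use the fact that the kernel changes sign under a transposition. In representation theory our four-cycles are the polytabloids of shape $(n-2,2)$. That their sign changes determine them up to scale is a standard step toward the submodule theorem \citep[Chapter~4]{James}. Lemma~\ref{lem:hajek} is the classical projection argument of \citet{Hoeffding} and \citet{Hajek}. We prove everything that we use.

\subsection{Outline of the paper}

Section~\ref{sec:back} fixes the setting and Section~\ref{sec:gen} presents three lemmas. Sections~\ref{sec:ts} and~\ref{sec:in} deduce the two theorems and illustrate them on multinomials, and Section~\ref{sec:disc} concludes. The appendices prove the two routine lemmas and treat Monte Carlo tests.

\paragraph{Notation.}
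We write $[n]=\{1,\dots,n\}$. The Euclidean norm of a vector is $|x|$, and $\|F\|=(\mE F^2)^{1/2}$ for a random variable $F$. The permutation $\pi$ of $[n]$ is uniform and independent of the data. The symbols $\mP_\pi$, $\mE_\pi$ and $\Var_\pi$ refer to $\pi$ alone, with the data held fixed.

\section{Background}\label{sec:back}

We observe independent variables $X_1,\dots,X_n$ in one of two settings.
\begin{enumerate}
\item \textbf{Two-sample testing.} Here $(X_1,\dots,X_n)=(Y_1,\dots,Y_{n_1},Z_1,\dots,Z_{n_2})$ with $Y_i\sim P_Y$, $Z_j\sim P_Z$ and $n_1,n_2\ge2$. The null hypothesis is $P_Y=P_Z$. The permuted data are $(X_{\pi(i)})_{i\le n}$.
\item \textbf{Independence testing.} Here $X_i=(Y_i,Z_i)\sim P_{YZ}$ and $n\ge4$. The null hypothesis is $P_{YZ}=P_YP_Z$. The permuted data are $(Y_i,Z_{\pi(i)})_{i\le n}$.
\end{enumerate}
The lower limits on the sample sizes are those needed to define the statistics below.

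Let $T^\pi$ be the value of a statistic $T$ on the permuted data. For $\alpha\in(0,1)$, the permutation test rejects when $T>c$, where
\[
c=\inf\{t:\mP_\pi(T^\pi\le t)\ge1-\alpha\}.
\]
Permuting the data does not change $c$, and under the null it does not change their law. The type I error is therefore $\mP(T>c)=\mE\,\mP_\pi(T^\pi>c)\le\alpha$.

It remains to bound the type II error $\mP(T\le c)$ by a given $\beta\in(0,1)$. We work with one alternative at a time. All constants are absolute, so the conclusions hold uniformly over any class of alternatives that satisfy the stated conditions.

\section{A general strategy with four-cycles}\label{sec:gen}

The first lemma reduces the type II error to variances. It is proved in Appendix~\ref{app:two}.

\begin{lemma}[Two moments method]\label{lem:two}
Let $m=\mE_\pi T^\pi$ and $v=\Var_\pi T^\pi$, and suppose that $T$, $m$ and $\sqrt v$ are square integrable. If $\Delta:=\mE T-\mE m$ is positive and
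\[
\sqrt\beta\,\Delta\ \ge\ \sqrt{\Var T}+\sqrt{\Var m}+\sqrt{\mE v/\alpha},
\]
then $\mP(T\le c)\le\beta$.
\end{lemma}

We next compute $m$ and $v$. Call a two-element subset of $[n]$ an \emph{edge}, and let $N=\binom n2$. For a vector $b\in\mathbb R^N$ indexed by edges, put $b^\pi_e=b_{\pi(e)}$. Each quadruple $I=(i,j,k,l)$ of distinct indices defines an \emph{alternating four-cycle} $d_I\in\mathbb R^N$ by
\[
\ip{d_I}{b}=b_{ij}-b_{jk}+b_{kl}-b_{li}.
\]
Let $\avg_I$ denote the average over all such quadruples. Each of the four terms on the right has mean square $|b|^2/N$ under this average, so
\begin{equation}\label{eq:s}
s(b):=\bigl(\avg_I\ip{d_I}{b}^2\bigr)^{1/2}\le 4|b|/\sqrt N .
\end{equation}

\begin{lemma}[Permutation variance]\label{lem:cycle}
If $w$ is a linear combination of alternating four-cycles, then for every $b\in\mathbb R^N$,
\[
\mE_\pi\ip{w}{b^\pi}=0
\qquad\text{and}\qquad
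\mE_\pi\ip{w}{b^\pi}^2=\tfrac14\,s(b)^2|w|^2\le 4|w|^2|b|^2/N .
\]
\end{lemma}

\begin{proof}
Fix $I=(i,j,k,l)$, and put $H=\ip{d_I}{b^\pi}$ and $u=\mE_\pi[H\,b^\pi]\in\mathbb R^N$. Let $\tau$ be either of the transpositions $(i\,k)$ and $(j\,l)$. Replacing $\pi$ by $\pi\tau$ preserves its law, changes the sign of $H$, and turns $b^\pi_e$ into $b^\pi_{\tau(e)}$. Hence
\[
\mE_\pi H=0\qquad\text{and}\qquad u_{\tau(e)}=-u_e\quad\text{for every edge }e.
\]
An edge outside the cycle misses $\{i,k\}$ or misses $\{j,l\}$. It is thus fixed by one of the two transpositions, and $u$ vanishes on it. Along the cycle, $u$ alternates in sign. So $u=\lambda d_I$ for a scalar $\lambda$, and
\[
4\lambda=\ip{d_I}{u}=\mE_\pi H^2=s(b)^2 .
\]
In particular, $\lambda$ does not depend on $I$. By linearity, $\mE_\pi\ip{w}{b^\pi}=0$ and $\mE_\pi[\ip{w}{b^\pi}\,b^\pi]=\lambda w$. Take the inner product of the last identity with $w$ and use \eqref{eq:s}.
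\end{proof}

The third lemma bounds the variance of the unpermuted statistic. It is proved in Appendix~\ref{app:hajek}.

\begin{lemma}[Sampling variance]\label{lem:hajek}
Let $T=\sum_{S\subseteq[n]}T_S$, where $T_S$ is a square integrable function of $(X_i)_{i\in S}$. Then
\[
\Var T\le\sum_{i=1}^n\Var\mE[T\mid X_i]+\sum_{S,S':\ \#(S\cap S')\ge2}\|T_S\|\,\|T_{S'}\| .
\]
\end{lemma}

\section{The four-cycle method for two-sample testing}\label{sec:ts}

For a symmetric function $g$, let
\[
h_{\rm ts}(y_1,y_2;z_1,z_2)=g(y_1,y_2)+g(z_1,z_2)-g(y_1,z_2)-g(y_2,z_1).
\]
The statistic $U$ is the average of $h_{\rm ts}(Y_i,Y_j;Z_k,Z_l)$ over $i\ne j$ and $k\ne l$. Let $\bar h_{\rm ts}$ be $h_{\rm ts}$ symmetrized in $(y_1,y_2)$ and in $(z_1,z_2)$. As in KBW, define
\begin{align*}
\psi_{Y,1}&=\Var\mE[\bar h_{\rm ts}(Y_1,Y_2;Z_1,Z_2)\mid Y_1],\\
\psi_{Z,1}&=\Var\mE[\bar h_{\rm ts}(Y_1,Y_2;Z_1,Z_2)\mid Z_1],\\
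\psi_{YZ,2}&=\max\{\mE g^2(Y_1,Y_2),\ \mE g^2(Y_1,Z_1),\ \mE g^2(Z_1,Z_2)\}.
\end{align*}

\begin{theorem}[Two-sample $U$-statistic]\label{thm:ts}
Suppose that $0<\psi_{YZ,2}<\infty$ and
\[
\mE U\ \ge\ 8\sqrt{\max\biggl\{\frac{\psi_{Y,1}}{\beta n_1},\ \frac{\psi_{Z,1}}{\beta n_2},\ \frac{\psi_{YZ,2}}{\alpha\beta}\Bigl(\frac1{n_1}+\frac1{n_2}\Bigr)^2\biggr\}} .
\]
Then the permutation test based on $U$ has type II error at most $\beta$.
\end{theorem}

\begin{remark}
If $\psi_{YZ,2}=0$, then $U$ and all its permuted values vanish almost surely, and the test never rejects. KBW tacitly exclude this case. The positivity assumptions in Lemma~\ref{lem:two} and Theorem~\ref{thm:in} play the same role.
\end{remark}

\begin{proof}
Put $\rho=1/n_1+1/n_2$ and $b_{ij}=g(X_i,X_j)$, so that $\mE b_e^2\le\psi_{YZ,2}$ for every edge $e$. Since $h_{\rm ts}(X_i,X_j;X_k,X_l)=\ip{d_{(i,j,k,l)}}{b}$, we have $U^\pi=\ip{w}{b^\pi}$, where $w$ is the average of the four-cycles with $i,j\le n_1<k,l$. The entries of $w$ are $1/\binom{n_1}2$ within the first sample, $1/\binom{n_2}2$ within the second, and $-2/(n_1n_2)$ between them. Thus
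\[
|w|^2=\binom{n_1}2^{-1}+\binom{n_2}2^{-1}+\frac4{n_1n_2}\le4\rho^2 .
\]
Lemma~\ref{lem:cycle} gives $m=0$ and $\mE v\le16\rho^2\psi_{YZ,2}$.

Each $Y_i$ appears in a fraction $2/n_1$ of the summands of $U$, so $\Var\mE[U\mid Y_i]=4\psi_{Y,1}/n_1^2$, and likewise for $Z_j$. Lemma~\ref{lem:hajek}, applied to the sum over edges $U=\sum_ew_eb_e$, gives
\[
\Var U\le\frac{4\psi_{Y,1}}{n_1}+\frac{4\psi_{Z,1}}{n_2}+4\rho^2\psi_{YZ,2}.
\]
Since $\sqrt{12}+\sqrt{16}<8$, the condition of Lemma~\ref{lem:two} holds.
\end{proof}

\subsection{Application to multinomials}

Let $p_Y,p_Z$ be probability vectors, and put $D=p_Y-p_Z$ and $\gamma=\max\{|p_Y|^2,|p_Z|^2\}$. For $g(x,y)=\mathbf 1(x=y)$ we have $\mE U=|D|^2$ and $\psi_{YZ,2}=\gamma$. Every cell probability is at most $\sqrt\gamma$, so $\psi_{Y,1}=\Var D(Y_1)\le\sqrt\gamma\,|D|^2$, and the same bound holds for $\psi_{Z,1}$. Theorem~\ref{thm:ts} therefore applies whenever
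\[
|D|\ge\frac{8\,\gamma^{1/4}}{\alpha^{1/4}\beta^{1/2}}\Bigl(\frac1{n_1}+\frac1{n_2}\Bigr)^{1/2}.
\]
This is the separation rate in Proposition~4.3 of KBW.

\section{The four-cycle method for independence testing}\label{sec:in}

For symmetric functions $g_Y$ and $g_Z$, let
\begin{align*}
h_{\rm in}(x_1,x_2,x_3,x_4)={}&\{g_Y(y_1,y_2)+g_Y(y_3,y_4)-g_Y(y_1,y_3)-g_Y(y_2,y_4)\}\\
&\times\{g_Z(z_1,z_2)+g_Z(z_3,z_4)-g_Z(z_1,z_3)-g_Z(z_2,z_4)\}.
\end{align*}
Now $U$ is the average of $h_{\rm in}$ over all ordered quadruples of observations with distinct indices. Let $\bar h_{\rm in}$ be $h_{\rm in}$ symmetrized in its four arguments. As in KBW, define
\begin{align*}
\psi_1'&=\Var\mE[\bar h_{\rm in}(X_1,X_2,X_3,X_4)\mid X_1],\\
\psi_2'&=\max_{(k,l)\in\{(1,2),(1,3),(3,4)\}}\mE[g_Y^2(Y_1,Y_2)\,g_Z^2(Z_k,Z_l)].
\end{align*}

\begin{theorem}[Independence $U$-statistic]\label{thm:in}
Suppose that $0<\psi_2'<\infty$ and
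\[
\mE U\ \ge\ 260\sqrt{\max\biggl\{\frac{\psi_1'}{\beta n},\ \frac{\psi_2'}{\alpha\beta n^2}\biggr\}} .
\]
Then the permutation test based on $U$ has type II error at most $\beta$.
\end{theorem}

\begin{remark}
The weight vector $w$ will now depend on $Y_1,\dots,Y_n$. This causes no difficulty, because Lemma~\ref{lem:cycle} is applied with the data held fixed.
\end{remark}

\begin{proof}
Put $a_{ij}=g_Y(Y_i,Y_j)$ and $b_{ij}=g_Z(Z_i,Z_j)$, so that $\mE[a_e^2b_f^2]\le\psi_2'$ for all edges $e,f$. For $I=(i,j,k,l)$ we have $h_{\rm in}(X_i,X_j,X_l,X_k)=\ip{d_I}{a}\ip{d_I}{b}$. Hence
\[
U^\pi=\ip{w}{b^\pi}\qquad\text{with}\qquad w=\avg_I\ip{d_I}{a}\,d_I .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:s},
\[
|w|^2=\avg_I\ip{d_I}{a}\ip{d_I}{w}\le s(a)\,s(w)\le16|a|\,|w|/N ,
\]
so $|w|\le16|a|/N$. Since $\mE[|a|^2|b|^2]\le N^2\psi_2'$ and $N\ge n^2/4$, Lemma~\ref{lem:cycle} gives $m=0$ and
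\[
\mE v\le4\cdot16^2\,\psi_2'/N\le64^2\,\psi_2'/n^2 .
\]

Next write $U$ as the average of $\bar h_{\rm in}((X_i)_{i\in S})$ over the four-element sets $S$. Each term has $L^2$ norm at most $16\sqrt{\psi_2'}$, because $h_{\rm in}$ is a sum of sixteen products $\pm a_eb_f$. A given index lies in a fraction $4/n$ of the sets, so $\Var\mE[U\mid X_i]=16\psi_1'/n^2$. A given edge lies in a fraction $6/N$ of the sets, so at most a fraction $36/N$ of them share an edge with a given $S$. Lemma~\ref{lem:hajek} yields
\[
\Var U\le\frac{16\psi_1'}{n}+\frac{36\cdot16^2\,\psi_2'}{N}\le\frac{4^2\psi_1'}{n}+\frac{192^2\psi_2'}{n^2}.
\]
Since $4+192+64=260$, the condition of Lemma~\ref{lem:two} holds.
\end{proof}

\subsection{Application to multinomials}

For a probability table $p_{YZ}$, put $D=p_{YZ}-p_Yp_Z$ and $\gamma=\max\{|p_{YZ}|^2,|p_Yp_Z|^2\}$. Let $g_Y$ and $g_Z$ be indicators of equality. Then $\psi_2'=\gamma$ and
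\[
\mE[h_{\rm in}(X_1,\dots,X_4)\mid X_1,X_4]=2\{D(Y_1,Z_1)+D(Y_4,Z_4)-D(Y_1,Z_4)-D(Y_4,Z_1)\}.
\]
In particular, $\mE U=4|D|^2$. Each of the four terms in braces has second moment at most $\sqrt\gamma\,|D|^2$, and the same holds after conditioning on $(X_2,X_3)$ instead. Jensen's inequality gives $\psi_1'\le64\sqrt\gamma\,|D|^2$. Theorem~\ref{thm:in} therefore applies whenever
\[
|D|\ge\frac{520\,\gamma^{1/4}}{\alpha^{1/4}\beta^{1/2}n^{1/2}} .
\]
This is the separation rate in Proposition~5.3 of KBW.

\section{Discussion}\label{sec:disc}

Both power guarantees rest on the same fact: the permutation second-moment matrix acts as a scalar on the span of the alternating four-cycles. In the analysis of the critical value, the two problems then differ only in the weight vector $w$. We have not tried to optimize the constants.

The H\"older rates of KBW follow from the multinomial bounds by their binning argument, without change. Their minimax lower bounds and their exponential inequalities are separate results, which we neither use nor reprove. It would be interesting to know whether the argument of Lemma~\ref{lem:cycle} extends to higher moments and shortens the proofs of those inequalities.

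\appendix

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

Chebyshev's inequality under $\mP_\pi$ gives $c\le m+\sqrt{v/\alpha}$. On the event $T\le c$ we therefore have
\[
\Delta\le W:=(\mE T-T)+(m-\mE m)+\sqrt{v/\alpha}.
\]
By the triangle inequality and the hypothesis, $\|W\|\le\sqrt\beta\,\Delta$. Markov's inequality gives $\mP(W\ge\Delta)\le\|W\|^2/\Delta^2\le\beta$. \qed

\section{Proof of Lemma~\ref{lem:hajek}}\label{app:hajek}

For a square integrable function $F$ of the data, let
\[
F^\circ=F-\mE F-\sum_{i=1}^n\bigl(\mE[F\mid X_i]-\mE F\bigr).
\]
By independence, $\mE[F^\circ\mid X_i]=0$ for every $i$. Hence
\begin{equation}\label{eq:pyth}
\Var F=\sum_{i=1}^n\Var\mE[F\mid X_i]+\|F^\circ\|^2,
\end{equation}
and in particular $\|F^\circ\|\le\|F\|$.

Now $T^\circ=\sum_ST_S^\circ$, and $T_S^\circ$ depends only on $(X_i)_{i\in S}$. If $S\cap S'\subseteq\{i\}$, then given $X_i$ the variables $T_S^\circ$ and $T_{S'}^\circ$ are independent and centered, so $\mE[T_S^\circ T_{S'}^\circ]=0$. For every other pair, $\mE[T_S^\circ T_{S'}^\circ]\le\|T_S\|\,\|T_{S'}\|$. Apply \eqref{eq:pyth} with $F=T$. \qed

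\section{Extension to Monte Carlo tests}

The same argument covers tests that use finitely many random permutations; compare Appendix~D of KBW, \citet{BKS} and \citet{DDM}. Draw independent uniform permutations $\pi_1,\dots,\pi_B$, and reject when
\[
1+\#\{r:T^{\pi_r}\ge T\}\le\alpha(B+1).
\]
Assume that $k:=\lfloor\alpha(B+1)\rfloor\ge1$, since otherwise rejection is impossible. If the test does not reject, then at least $k$ of the values $T^{\pi_r}$ are at least $T$, and so
\[
T\le m+Q,\qquad\text{where}\quad Q=\Bigl(\frac1k\sum_{r=1}^B(T^{\pi_r}-m)^2\Bigr)^{1/2}.
\]
Since $k\ge\alpha(B+1)/2$, we have $\|Q\|^2=B\,\mE v/k\le2\,\mE v/\alpha$. Replacing $\sqrt{v/\alpha}$ by $Q$ in Appendix~\ref{app:two} proves Lemma~\ref{lem:two} for this test, with $\alpha/2$ in place of $\alpha$ in its condition. Thus Theorems~\ref{thm:ts} and~\ref{thm:in} hold for every $B\ge1/\alpha-1$ once their constants are multiplied by $\sqrt2$.

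\end{document}
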